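# How Many Moments Is a Quantum Reward Oracle Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

With a quantum reward oracle and bounded $(1+v)$-th moments, multi-armed bandits have regret $\tilde O(T^{\frac{1-v}{1+v}})$. For $v\le 1/3$, this is also the classical rate under a bounded moment of order $p=\frac{1+v}{1-v}$. We show that the two problems are equivalent for learners that measure before changing arms. For every class of mean rewards, their minimax regrets agree up to a power of $\log T$, uniformly in the class. As an application, we determine the minimax regret of quantum linear bandits with $K$ actions in $\mathbb R^d$ for $v\le1/3$. It is $\tilde\Theta(\min\{K^{\frac{2v}{1+v}},\sqrt d\}\,T^{\frac{1-v}{1+v}})$, with or without quantum memory. Finally, we determine how far memory can break the equivalence. For every $v\in(0,1]$, coherence across arms reduces regret at fixed confidence by a factor of at most $\tilde O(T^{1/5})$, and one stored qubit attains this factor on an explicit class.

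## 1 Introduction

Rewards in finance and online advertising are often dominated by rare large values. The usual bandit model for them assumes only a bounded moment of order $1+v$, with $v\in(0,1]$. Classical regret then scales as $T^{\frac1{1+v}}$ [Bubeck et al., 2013].

Wu et al. [2023] introduced the quantum version of this problem. They obtained regret $\tilde O(T^{\frac{1-v}{1+v}})$ for multi-armed bandits (MAB) and, when $v\ge1/3$, for stochastic linear bandits (SLB). Wu et al. [2026] settled MAB and improved the SLB bounds, leaving a polynomial gap in the dimension.

These rates are usually read as a speedup at a fixed moment. They can also be read as a gain in moments. For example, a quantum learner with moments of order $4/3$ has regret about $\sqrt T$, like a classical learner with finite variance. Agreement for MAB says little about structured problems, where many weak observations of different arms must be combined. This leads us to ask:

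*Is a quantum reward oracle worth a fixed increase in the moment order, whatever the structure of the bandit?*

Call a learner *staged* if it runs a circuit on one arm, measures, and keeps only classical data for the next stage. Both algorithms of Wu et al. [2023] are staged. Our results are as follows (see Table 1).

- For $v\le1/3$ and every class of means, staged learning with $(1+v)$-th moments is equivalent to classical learning with moments of order $\frac{1+v}{1-v}$. Upper and lower bounds both transfer. The threshold $1/3$ is sharp.
- For $v\le 1/3$, we close the dimension gap for SLB with finitely many actions. When $v<1/3$, neither of the previous exponents is the true one.
- Learners with quantum memory gain at most a further factor $\tilde O(T^{1/5})$, and this is attained.

Proofs are in the appendices.

| Model | Reference | Range | Result |
|---|---|---|---|
| Any class | **Theorem 1** | $v\le\frac13$ | staged regret equals classical regret at moment $\frac{1+v}{1-v}$ |
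| Any class | **Theorems 3, 4** | all $v$ | the largest gain from memory is $T^{1/5}$ |
| SLB | Wu et al. [2023] | $v\ge\frac13$ | at most $d^2$ |
| SLB, $K\ge d$ actions | Wu et al. [2026] | all $v$ | between $d^{\frac{2v}{1+v}}$ and $d^{\frac12+\frac v{1+v}}$ |
| SLB, $K$ actions | **Theorem 2** | $v\le\frac13$ | exactly $\min\{K^{\frac{2v}{1+v}},\sqrt d\}$ |

*Table 1: Results up to logarithms. The SLB rows show the coefficient of $T^{\frac{1-v}{1+v}}$.*

## 2 Related Work

**Quantum Mean Estimation.** Kothari and O'Donnell [2023] give the optimal estimator under finite variance, and Blanchet et al. [2024] give nearly matching bounds under infinite variance. Hu et al. [2024] combine different oracles coherently with few calls to each. They also prove a lower bound in which $m$ calls to one oracle make progress proportional to $m^2$. Both effects appear in Section 6.

**Quantum Bandits.** The model is due to Wan et al. [2022]. Liu et al. [2026a,b] prove lower bounds for bounded rewards. Hu et al. [2026] show that quantum memory does not improve the finite-variance MAB rate. The closest work is Wu et al. [2026], whose Remark 4.2 records the gap addressed by Theorem 2. These papers treat MAB and SLB, whereas our reductions apply to arbitrary classes.

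**Classical Heavy-tailed Bandits.** We use the truncated mean of Bubeck et al. [2013] and the SLB algorithm of Tajdini et al. [2025]. Our intermediate model is a multi-fidelity bandit in the spirit of Kandasamy et al. [2016]. The nearly orthogonal actions in Theorem 2 come from work on misspecification [Lattimore et al., 2020].

**Simulation Techniques.** We borrow random choice of a precision level [Rhee and Glynn, 2015], nested minorants [Kalikow, 1990], and the hybrid argument [Bennett et al., 1997]. Replacing weak rotations by rare stronger ones resembles the random compiler of Campbell [2019]. Our separating class is inspired by Fourier fishing [Aaronson, 2010].

## 3 Preliminaries

### 3.1 Bandits with Heavy-tailed Rewards

Fix $v\in(0,1]$ and set $q=\frac{1+v}{2v}\ge1$. For $v\le1/3$, set $p=\frac{1+v}{1-v}\in(1,2]$, so that $1/p+1/q=1$. Constants depend only on $v$, and $T\ge8$.

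The learner knows a finite action set $\mathcal A$ of any size and a class $\mathcal F\subseteq[-\frac12,\frac12]^{\mathcal A}$. The mean function $\mu\in\mathcal F$ is unknown. With $\Delta(a)=\max\mu-\mu(a)$, the regret is $\mathcal R_T=\sum_{t\le T}\Delta(a_t)$.

In a *classical instance*, arm $a$ returns independent samples from a fixed law with mean $\mu(a)$ and $\mathbb E|X|^p\le1$.

### 3.2 Quantum Access

In a *quantum instance*, arm $a$ has a finitely supported law $P_a$ with mean $\mu(a)$ and $\mathbb E|X|^{1+v}\le1$. It also has a fixed unitary satisfying
$$\mathcal O_a|0\rangle=\sum_y\sqrt{P_a(y)}\,|y\rangle|\psi_{a,y}\rangle, \tag{1}$$
where the $|\psi_{a,y}\rangle$ are arbitrary unit vectors. This is Eq. (1) of Wu et al. [2023] and the bandit oracle of Wu et al. [2026]. We ignore the bit precision of rewards.

In each round, the learner chooses an arm classically and applies $\mathcal O_a$ or $\mathcal O_a^\dagger$, possibly controlled. Between rounds it may perform any measurement with countably many outcomes and keep quantum memory. By refining outcomes, we may assume that each has one Kraus operator.

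A *staged* learner repeatedly chooses an arm, an integer $n$ and a circuit with $n$ queries to that arm. It keeps only the classical outcome.

We write $\mathsf R^{\rm q}_T$, $\mathsf R^{\rm st}_T$ and $\mathsf R^{\rm cl}_T$ for the minimax expected regret of general quantum, staged and classical learners.

## 4 Exchanging Quantum Access for Moments

We compare both models with a third one. In a *digit bandit*, the environment fixes in advance an expansion
$$\mu(a)=\sum_{j\ge1}c_j(a)2^{-j},\qquad c_j(a)\in\{-1,0,1\}.$$
The learner may play $a$ once without feedback, or read $c_j(a)$ by playing $a$ for $\lceil2^{qj}\rceil$ rounds. Let $\mathsf R_T^{\rm dig}$ be its minimax expected regret.

Mean estimation produces digits from rewards.

**Lemma 1.** *A staged learner can simulate a $T$-round digit learner using $O(\log T)$ plays of an arm per simulated play. Except with probability $T^{-2}$, the simulation coincides with a run on a random digit instance with mean $\mu$, drawn independently of the digit learner's coins. For $v\le1/3$, a classical learner can do the same.*

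For the converse we build rewards from digits. Put $L=\lceil3\log_2T\rceil$ and $j_0=\lceil\log_2(2L+4)\rceil$. For levels $1\le\ell\le L$, let $\epsilon_\ell=2^{-j_0-\ell}$ and $\alpha_\ell=2^{-q\ell}$. Level $L+1$ holds the remainder, with $\epsilon_{L+1}=\epsilon_L$ and $\alpha_{L+1}=\alpha_L$. Write
$$\mu(a)=\mu_0(a)+\sum_{\ell=1}^{L+1}\epsilon_\ell\,(z_{a,\ell,+}-z_{a,\ell,-}),\qquad \mu_0(a)=\sum_{j\le j_0}c_j(a)2^{-j}.$$
For $\ell\le L$, the bits $z_{a,\ell,\pm}$ are the positive and negative parts of $c_{j_0+\ell}(a)$. For $\ell=L+1$, they are the positive and negative parts of a number in $[-1,1]$.

For $\kappa\in\{1,2\}$, take independent $\omega_{\ell,\pm}\sim\mathrm{Bernoulli}(z_{a,\ell,\pm}\alpha_\ell^\kappa)$ and define
$$X_a^{(\kappa)}=\mu_0(a)+\sum_{\ell=1}^{L+1}\epsilon_\ell\alpha_\ell^{-\kappa}(\omega_{\ell,+}-\omega_{\ell,-}). \tag{2}$$
The classical reward is $X_a^{(1)}$ and the quantum reward is $X_a^{(2)}$. Thus $\alpha_\ell$ is a probability in one model and an amplitude in the other.

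The oracle has one qubit for each $b=(\ell,\pm)$:
$$\mathcal O_a=Y_a\bigotimes_b\exp\!\big(\xi_{a,b}\arcsin(\sqrt{z_{a,b}}\,\alpha_\ell)\,G\big),\qquad G=|1\rangle\langle0|-|0\rangle\langle1|. \tag{3}$$
Here $Y_a$ adds the value (2) to the reward register and depends only on $\mu_0(a)$. The signs $\xi_{a,b}$ equal $1$ except in the proof of Theorem 3. The *rounded* instances omit level $L+1$.

**Algorithm 1 (one stage on the rounded oracle of arm $a$).**

1. Read $\mu_0(a)$, draw $U$ uniformly from $[0,1]$, and set $\pi_{-1}=0$.
2. For $\ell=0,1,\dots,L$:
   - If $\ell\ge1$, read the digit at level $\ell$.
   - For each outcome $o$ of the stage, let $\pi_\ell(o)$ be its smallest probability over all values of the bits at levels above $\ell$.
   - If $U\le\sum_o\pi_\ell(o)$, return an outcome drawn in proportion to $\pi_\ell-\pi_{\ell-1}$.

**Lemma 2.** *Equations (2) and (3) define valid instances with mean $\mu$. Rounding changes the law of a $T$-round run by at most $2T^{-2}$ in total variation. A digit learner can reproduce exactly $n$ rounded classical samples, or one $n$-query stage on the rounded oracle, using $O(n\log^{q+1}T)$ expected plays of that arm.*

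**Theorem 1 (Equivalence).** *For every $\mathcal A$ and $\mathcal F$, and any two models $X,Y\in\{\mathrm{st},\mathrm{dig}\}$,*
$$\mathsf R^X_T\le C\log^{q+2}T\,\big(\mathsf R_T^Y+1/T\big).$$
*If $v\le1/3$, this holds for all $X,Y\in\{\mathrm{st},\mathrm{dig},\mathrm{cl}\}$.*

**Remark 1.** No dimension or covering number enters the bound. For $v>1/3$, no classical moment assumption gives an equivalent problem. With two arms the staged regret is then polynomially below $\sqrt T$, whereas classical regret is $\Omega(\sqrt T)$ even for bounded rewards.

## 5 Quantum Linear Bandits with Finitely Many Actions

Let $\mathcal A$ consist of $K$ points in the unit ball of $\mathbb R^d$, and let $\mu(a)=\langle\theta,a\rangle$ with $\|\theta\|_2\le1/2$.

**Theorem 2 (Regret bound).** *For $v\le1/3$ and every such $\mathcal A$,*
$$\mathsf R^{\rm st}_T\le\min\{K^{1/q},\sqrt d\}\;T^{1-1/q}\,\mathrm{polylog}(KT).$$
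*If $K\ge8$ and $d\ge24\log K$, some such $\mathcal A$ satisfies*
$$\mathsf R^{\rm q}_T=\Omega\Big(\min\Big\{T,\ \min\big\{K^{1/q},\sqrt{d/\log K}\big\}\,T^{1-1/q}\Big\}\Big).$$

**Remark 2.** For $v<1/3$, linear structure gives no worst-case benefit until there are about $d^{\frac{1+v}{4v}}$ actions. At $v=1/7$, for instance, the problem in dimension $d$ can be as hard as $d^2$ unrelated arms. There the previous bounds were $d^{1/4}$ and $d^{5/8}$, and the answer is $d^{1/2}$.

## 6 Learners with Quantum Memory

A general learner can accumulate small phases from many arms before measuring, so Algorithm 1 no longer applies.

We instead make the signs in (3) random. We then replace each sign by a multiplier with law $\nu_r$, which is $0$ with probability $1-r$ and $\pm r^{-1/2}$ with probability $r/2$ each. This preserves the first three moments, and a digit is needed only when its multiplier is nonzero.

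For $n$ rotations of angle $\gamma$, the error is of order $(n\gamma)^4/r$. Taking $r=\Lambda n\gamma$ gives error at most $\Lambda^{-4}$ at a cost of about $\Lambda n$ rounds. This suggests that $T^{4/5}$ quantum rounds can be simulated in about $T$ rounds.

The difficulty is that $n$ depends on future measurements. We handle this by redrawing the multiplier whenever $n$ doubles, conditionally on the transcript, and recomputing the state as if the new value had been used from the start.

**Theorem 3 (Limit on the gain).** *Let $v\in(0,1]$ and $1/T\le\delta\le1/4$. Suppose a quantum learner satisfies $\Pr[\mathcal R_T>R]\le\delta$ on every instance of $\mathcal F$. Then some staged learner satisfies*
$$\Pr\big[\mathcal R_T>C\delta^{-5/4}\,T^{1/5}R\log^{q+4}T\big]\le4\delta$$
*on every instance of $\mathcal F$. If $v\le1/3$, so does some classical learner, and*
$$\mathsf R_T^{\rm cl}=\tilde O\big(T^{1/5}\mathsf R_T^{\rm q}+T^{\frac{1-v}{1+v}}\big).$$

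**Theorem 4 (The limit is attained).** *For every $v\in(0,1]$ and all large $T$, there is a class with the following properties.*

1. *A learner that carries one qubit between arms has expected regret $\tilde O(T^{4/5})$ on every instance.*
2. *Every staged learner has $\mathcal R_T\ge T/4$ with probability $1-o(1)$ on some instance.*

**Remark 3.** The class in Theorem 4 depends on $T$ and has quasi-polynomially many actions. Our simulations bound the number of rounds and need not be computationally efficient.

## 7 Conclusions

For staged learners and $v\le1/3$, a quantum reward oracle raises the effective moment order from $1+v$ to $\frac{1+v}{1-v}$ on every class. Quantum memory adds only logarithmic factors to the minimax rate of finite-action SLB in this range, while its largest possible gain over all classes is $\tilde\Theta(T^{1/5})$. We have not treated learners that query arms in superposition.

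## A Useful Lemmas

**Lemma 3** [Kothari and O'Donnell, 2023]. *For an oracle (1) with variance $\sigma^2$, $O(n)$ queries estimate the mean within $\sigma/n$ with probability at least $2/3$.*

**Lemma 4** [Bubeck et al., 2013]. *If $\mathbb E|X|^p\le1$ with $p\in(1,2]$, a truncated mean of $n$ samples has error $O((\log(2/\delta)/n)^{1-1/p})$ with probability at least $1-\delta$.*

**Lemma 5** [Tajdini et al., 2025]. *Consider a classical linear bandit with $K$ actions in $\mathbb R^d$, $\|\theta\|_2\le1$, means in $[-1,1]$, and $p$-th central moments $O(1)$ for some $p\in(1,2]$. Expected regret $\sqrt d\,T^{1/p}\,\mathrm{polylog}(dKT)$ is achievable.*

**Lemma 6** [Gilyén et al., 2019]. *Suppose a unitary preserves an input register $|c\rangle$ and, from zero ancillas, sets a flag to $1$ with probability $P(c)$. Then $O(\log(1/\varepsilon))$ calls to it and its inverse implement $|c\rangle|0\rangle\mapsto e^{iP(c)}|c\rangle|0\rangle$ within norm error $\varepsilon$ on every superposition.*

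## B Omitted Proofs of Section 4

Every simulation below plays an arm at least once per simulated play of it, and is cut off after $T$ rounds. Gaps are nonnegative, so it suffices to bound the regret of the uncut simulation.

**Proof of Lemma 1.** Setting rewards with $|X|>B$ to zero gives bias at most $B^{-v}$ and second moment at most $B^{1-v}$. Take $B^{-v}=2^{-j-2}$. Lemma 3 and a median give an estimate $f_j(a)$ with error at most $2^{-j-1}$ and failure probability $T^{-3}$, using $O(2^{qj}\log T)$ queries. Lemma 4 gives the same guarantee classically.

Put $g_0=0$, and let $g_j$ be the point of $g_{j-1}+\{0,\pm2^{-j}\}$ nearest to $f_j(a)$. If $|g_{j-1}-\mu(a)|\le2^{-j+1}$ and $f_j(a)$ is accurate, checking the three cases gives $|g_j-\mu(a)|\le2^{-j}$.

When $c_j(a)$ is requested, compute those of $f_1(a),\dots,f_j(a)$ that are not yet stored, and return $2^j(g_j-g_{j-1})$. This costs $O(2^{qj}\log T)$ plays. At most $T$ estimates are computed in all, since $j\le2^{qj}$.

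For the coupling, draw all estimates independently in advance, and replace each inaccurate one by $\mu(a)$. The recursion then defines a valid digit instance. The simulation follows this instance until it computes an inaccurate estimate, which has probability at most $T^{-2}$. ∎

**Proof of Lemma 2.** Both variables in (2) have mean $\mu(a)$. At each level, at most one of the two Bernoulli variables can be nonzero. The term at level $\ell$ has norm at most $\epsilon_\ell\alpha_\ell^{-1/q}=2^{-j_0}$, in $L^p$ when $\kappa=1$ and in $L^{1+v}$ when $\kappa=2$. By Minkowski's inequality, the norm of (2) is at most $\frac12+(L+2)2^{-j_0}\le1$. Grouping basis states by reward shows that (3) has the form (1) for any signs.

Rounding moves each oracle by at most $2\alpha_L\le2T^{-3}$ in operator norm. It moves each classical law by at most $T^{-3}$ in total variation. Summing over rounds gives the rounding bound.

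Put $D=4\cdot2^{qj_0}=O(\log^qT)$. Reading $\mu_0(a)$ costs at most $D$, and reading level $\ell$ costs at most $D/\alpha_\ell$.

To produce a classical sample, toss a coin of bias $\alpha_\ell$ for each $b=(\ell,\pm)$. On heads, read $z_{a,b}$ and set $\omega_b=z_{a,b}$. On tails, set $\omega_b=0$. The expected cost is $O(LD)$.

For a stage, the functions $\pi_\ell$ increase with $\ell$, and $\pi_L$ is the true outcome law. Hence Algorithm 1 is exact. It reads level $\ell+1$ with probability $1-\sum_o\pi_\ell(o)$, which we now bound.

Let $\gamma_\ell=\arcsin\alpha_\ell\le2\alpha_\ell$. Each rotation at level $k$, including an inverse or controlled one, has the form $I+z_{a,b}E$ with $\|E\|\le\gamma_k$. Purify the stage and expand all rotations above level $\ell$. The final state is
$$\psi(z)=\psi_0+\sum_S z^S w_S,\qquad \sum_S\|w_S\|\le e^{n\Gamma}-1,\qquad \Gamma=2\sum_{k>\ell}\gamma_k\le8\alpha_{\ell+1}.$$
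Here each monomial $z^S$ is $0$ or $1$. The unit vector $\psi_0$ and the vectors $w_S$ do not depend on the unread bits. If $\Pi_o$ is the projector for outcome $o$, then
$$\pi_\ell(o)\ge\|\Pi_o\psi_0\|^2-2\|\Pi_o\psi_0\|\sum_S\|\Pi_ow_S\|.$$
Summing over $o$ and applying Cauchy–Schwarz gives
$$1-\sum_o\pi_\ell(o)\le\min\{1,2(e^{n\Gamma}-1)\}\le32n\alpha_{\ell+1}.$$
Each level therefore costs at most $32nD$ in expectation. ∎

**Proof of Theorem 1.** Lemma 1 gives $\mathsf R^{\rm st}_T\le C\log T\cdot\mathsf R^{\rm dig}_T+1/T$. Applying Lemma 2 conditionally at each stage gives $\mathsf R^{\rm dig}_T\le C\log^{q+1}T\,(\mathsf R^{\rm st}_T+2/T)$. For $v\le1/3$, both inequalities also hold with $\mathrm{cl}$ in place of $\mathrm{st}$. Composing them proves the theorem. ∎

## C Omitted Proofs of Section 5

**Proof of Theorem 2.** The staged algorithm of Wu et al. [2026, Theorem 3.2] has regret $\tilde O(K^{1/q}T^{1-1/q})$ for $T\ge K$, and this bound is trivial for $T<K$. It is the smaller term when $d>K$. For $d\le K$, Theorem 1 and Lemma 5 give the other term.

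For the lower bound, put $\rho=\sqrt{6\log K/d}\le1/2$. Hoeffding's inequality for random sign vectors gives $K$ unit vectors whose pairwise inner products lie in $[-\rho,\rho]$. Take these as actions.

An arm with mean $m\ne0$ pays $y=m|m|^{-2q}$ with probability $|m|^{2q}$, and zero otherwise. Its $(1+v)$-th moment is $1$. Its oracle is the rotation by $\arcsin|m|^q$ in the plane spanned by $|0\rangle$ and $|y\rangle$, so it is within $2|m|^q$ of the identity. An arm with mean zero has the identity oracle.

Under $\theta=0$, some arm $a^*$ is played at most $T/K$ times in expectation. The event $\mathcal E$ that it is played at most $4T/K$ times has probability at least $3/4$. Now take $\theta=\varepsilon a^*$, where
$$\varepsilon=\min\Big\{\frac12,\Big(\frac{\min\{K,\rho^{-q}\}}{40T}\Big)^{1/q}\Big\}.$$

Stop the learner just before it violates $\mathcal E$. Replace its first, second, and later queries to $a^*$ by the identity, one at a time, and then do the same for its other queries. Different classical histories are orthogonal after purification. Each replacement therefore changes probabilities by at most the operator distance, and
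$$\Pr_\theta[\mathcal E]\ge\tfrac34-2\varepsilon^q(4T/K+T\rho^q)\ge\tfrac12 .$$
On $\mathcal E$, at least $T/2$ rounds have gap at least $\varepsilon/2$. The expected regret is at least $T\varepsilon/8$. ∎

## D Omitted Proofs of Section 6

### D.1 Protocol Trees

Put $T_0=\lceil T^{4/5}\rceil$. A *label* is a pair $i=(s,b)$ with $s\le T_0$, $b=(\ell,\pm)$ and $\ell\le L$. Write $\gamma_i=\gamma_\ell$. There are $N=2LT_0$ labels. Set $\Lambda=(2N/\delta)^{1/4}\ge2$.

A *protocol tree* is a countable rooted tree of bounded depth. Each node $h$ carries a vector $\psi_h(\xi)$, where $\xi\in\mathbb R^N$, and the root carries a fixed unit vector. There are three kinds of internal node.

- At a *measurement*, the children carry $E_o\psi_h$, where $\sum_oE_o^\dagger E_o\preceq I$.
- At a *gate* labelled $i$, the only child carries $e^{\xi_iA}\psi_h$, where $A^\dagger=-A$ and $\|A\|\le\gamma_i$.
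- At a *refresh* of $i$, the only child $h'$ carries $\psi_h$.

The operators $E_o$ and $A$ may depend on the node, but not on $\xi$.

If $k$ refreshes of $i$ lie strictly above $h$, the *rate* of $i$ at $h$ is $\min\{1,2^k\Lambda\gamma_i\}$. When $h$ is itself a refresh of $i$, we require that this rate be below $1$ and that at most $2^k$ gates labelled $i$ lie above $h$.

Let $\nu_h$ be the product of the laws $\nu_r$ at these rates. Expectations at $h$ are under $\nu_h$. Put
$$W(h,\xi)=\nu_h(\xi)\|\psi_h(\xi)\|^2,$$
with omitted coordinates summed out. At a refresh of $i$, define the defect
$$e(h)=\sum_{\xi_{-i}}|W(h',\xi_{-i})-W(h,\xi_{-i})|.$$

**Lemma 7.** *In every protocol tree, $\sum_he(h)\le\delta$, and $\sum_{h\in H}W(h)\le2$ for every antichain $H$.*

**Proof.** Let $Z$ be the supremum of $\sum_{h\in H}W(h)$ over all protocol trees and antichains. It is finite, because only finitely many vectors $\xi$ can occur and $\sum_{h\in H}\|\psi_h(\xi)\|^2\le1$ for each of them.

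Fix $i$ and $k$, and put $n=2^k$, $\gamma=\gamma_i$ and $r=n\Lambda\gamma<1$. Let $H$ be the antichain of $(k+1)$-st refreshes of $i$. Expand $\psi_h(\xi)=\sum_m\xi_i^m\psi_{h,m}(\xi_{-i})$.

The coefficient $\psi_{h,m}$ is a sum over tuples with $m_1+\dots+m_n=m$, with weights $\gamma^m/\prod_lm_l!$. The term for a tuple is obtained by replacing the $l$-th gate labelled $i$ with the contraction $(A/\gamma)^{m_l}$. It is zero if $m_l>0$ for a gate absent from the path. Each such replacement yields a protocol tree. The triangle inequality therefore gives
$$\Big(\sum_{h\in H}\mathbb E\|\psi_{h,m}\|^2\Big)^{1/2}\le\sqrt Z\,\frac{(n\gamma)^m}{m!}.$$
Write $\|\psi_h(\xi)\|^2=\sum_m\beta_{h,m}\xi_i^m$. By Cauchy–Schwarz, $\sum_{h\in H}\mathbb E|\beta_{h,m}|\le Z(2n\gamma)^m/m!$.

The old and new laws of $\xi_i$ share their odd moments and their moments of orders $0$ and $2$. For even $m\ge4$, their moments differ by at most $r^{1-m/2}$. With $x=2n\gamma/\sqrt r=2\sqrt r/\Lambda\le1$, we obtain
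$$\sum_{h\in H}e(h)\le Zr\Big(\cosh x-1-\frac{x^2}2\Big)\le\frac{Zrx^4}{20}=\frac{4Zr^3}{5\Lambda^4}.$$
The sum of $r^3$ over $k$ is at most $8/7$. So the total defect of any tree is at most $NZ\Lambda^{-4}=Z\delta/2$.

Total weight can increase only at a refresh, and by at most its defect. Hence $Z\le1+Z\delta/2$, which gives $Z\le2$ and both claims. ∎

### D.2 Proof of Theorem 3

**The learner's tree.** Fix a digit instance, and consider the first $T_0$ rounds of the quantum learner on the rounded oracles (3). Label $i=(s,b)$ refers to bit $b$ of the $s$-th distinct arm played. Call this bit $z_i$.

A query consists of $Y_a^{\pm1}$ and one gate for each $b$. The gate has generator $A=z_iA^1$, where $A^1=\pm\gamma_iG$ acts on qubit $b$, with a control if required.

After the first, second, fourth, eighth, … query to an arm, refresh each of its labels whose rate is below $1$. After round $T_0$, append refreshes until all rates are $1$. The appended refreshes are used only in the analysis.

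This is a protocol tree. At a leaf, $W(h)$ is the probability of its transcript when the signs in (3) are independent and uniform. By Lemma 2, leaves with regret above $R$ have total weight at most $\delta+2T^{-2}$.

**A walk on the tree.** Start at the root with $\xi\sim\nu_{\rm root}$. At a measurement, choose a child with probability proportional to its squared norm. At a gate, move to the child. At a refresh of $i$, redraw $\xi_i$ in proportion to $W(h',\xi_{-i},\xi_i)$.

For the analysis, mark the walk as *lost* at a refresh with probability
$$\big(1-W(h',\xi_{-i})/W(h,\xi_{-i})\big)_+.$$
If the redraw is undefined, the walk is certainly lost and may behave arbitrarily.

By induction, the probability of reaching $(h,\xi)$ without being lost is at most $W(h,\xi)$. Lemma 7 then shows that the walk is lost with probability at most $\delta$. Thus, except with probability $2\delta+2T^{-2}$, it is not lost and its $T_0$ actions have regret at most $R$.

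**Running the walk with digits.** The vectors depend only on the values $\mu_0(a)$ and the products $\xi_iz_i$ for arms already played. The digit learner stores these quantities.

When an arm is first played, its multipliers still have their initial laws. The learner reads $\mu_0(a)$, draws the multipliers, and reads $z_i$ only if $\xi_i\ne0$.

At a refresh with new rate $r'>1/2$, it reads $z_i$ and performs the redraw.

At a refresh with $r'\le1/2$, it computes $P_0=\|\psi_h(\xi_{-i},0)\|^2$. It also computes the average $P_1$ of the squared norm over $\xi_i=\pm r'^{-1/2}$, *as if $z_i$ were $1$*. Neither computation needs $z_i$. It draws $\xi_i$ as the walk would if $z_i=1$, and reads $z_i$ only if the draw is nonzero. This has probability
$$\frac{r'P_1}{(1-r')P_0+r'P_1}. \tag{4}$$
If $z_i=1$, the draw has the correct law. If $z_i=0$, the product $\xi_iz_i$ is zero whatever was drawn. So the transcript and the products follow the walk exactly.

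**The cost of reading.** Count reads only while the walk is not lost and its regret, including the current query, is at most $R$. Weight each read by the gap of its arm.

Fix $b=(\ell,\pm)$ and put $\gamma=\gamma_\ell$. Reads at first plays have expected weight at most $\Lambda\gamma R$.

Next fix $n=2^k$ with $r=n\Lambda\gamma<1$. Let $H$ be the set of refreshes of labels $(s,b)$, over all $s$, that follow the $n$-th query to their arm and have regret at most $R$. For $h\in H$, let $i$ be its label and $\Delta_h$ its arm's gap. Along every path,
$$\sum_{h\in H}\Delta_h\le R/n. \tag{5}$$
If $r>1/4$, the reads in $H$ have weight at most $R/n\le4\Lambda\gamma R$.

Suppose instead that $r'=2r\le1/2$. The weight $W(h',\xi_{-i})$ equals $\nu_h(\xi_{-i})P_0$ if $z_i=0$, and $\nu_h(\xi_{-i})((1-r')P_0+r'P_1)$ if $z_i=1$. In both cases, its product with (4) is at most $2r'\nu_h(\xi_{-i})P_1$. The expected weight of these reads is therefore at most $4r\sum_{h\in H}\Delta_h\mathbb EP_1$. We claim that
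$$\sum_{h\in H}\Delta_h\,\mathbb EP_1\le16R/n. \tag{6}$$

For each $\lambda\in(0,R/n]$, the nodes at which the running sum in (5) first reaches $\lambda$ form an antichain. Integrating Lemma 7 over $\lambda$ gives $\sum_{h\in H}\Delta_hW(h)\le2R/n$. Since $\nu_r(0)\ge1/2$,
$$\sum_{h\in H}\Delta_h\,\mathbb EP_0\le4R/n. \tag{7}$$

Fix $\tau=\pm r'^{-1/2}$, and note that $n|\tau|\gamma\le1$. The vector computed with $z_i=1$ and $\xi_i=\tau$ telescopes as
$$\psi_h(\xi_{-i},0)+\sum_{m=1}^n\phi_{h,m}.$$
In $\phi_{h,m}$, the gates labelled $i$ before the $m$-th are the identity, the $m$-th is $e^{\tau A^1}-I$, and later ones are $e^{\tau A^1}$.

For $\lambda\in(0,R]$, modify the tree as follows. On each path, find the query at which cumulative regret first reaches $\lambda$. Next to its gate for $b$, insert the contraction $(e^{\tau A^1}-I)/(|\tau|\gamma)$. In every later query to that arm, insert $e^{\tau A^1}$ in the same place. The result is a protocol tree.

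The subsequent nodes of $H$ belonging to that arm form an antichain. If the selected query was the $m$-th to that arm, the modified vector at such a node equals $\phi_{h,m}/(|\tau|\gamma)$ when $\xi_i=0$. Each pair $(h,m)$ arises for an interval of $\lambda$ of length $\Delta_h$. Applying Lemma 7, using $\nu_r(0)\ge1/2$ and integrating over $\lambda$ gives
$$\sum_{h\in H}\sum_{m=1}^n\Delta_h\,\mathbb E\|\phi_{h,m}\|^2\le4R\tau^2\gamma^2\le4R/n^2. \tag{8}$$
The squared norm of the telescoped vector is at most $2P_0+2n\sum_m\|\phi_{h,m}\|^2$. Together with (7) and (8), this proves (6).

For each $b$ and $n$, the expected weight of reads is thus at most $64\Lambda\gamma_\ell R$. A read costs at most $D/\alpha_\ell\le2D/\gamma_\ell$ rounds, and there are $O(\log^2T)$ pairs $(b,n)$. Reading the values $\mu_0(a)$ adds regret at most $DR$. By Markov's inequality, the counted reads cause regret $O(\delta^{-1}D\Lambda R\log^2T)$ except with probability $\delta$.

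**Completing the horizon.** After the simulation, the digit learner repeats its $T_0$ simulated actions cyclically. On the good event, this adds regret $O(T^{1/5}R)$. We have $\Lambda=O(\delta^{-1/4}T^{1/5}\log^{1/4}T)$. Lemma 1 converts this digit learner into a staged or classical one with the stated bound. The failure probability is at most $3\delta+3T^{-2}\le4\delta$.

**Expected regret.** Let $v\le1/3$. By Markov's inequality and the case $\delta=1/8$, some classical learner has regret at most $R'=\tilde O(T^{1/5}\mathsf R_T^{\rm q}+1)$ with probability at least $1/2$. Run $\lceil\log_2T\rceil$ independent copies in turn. Except with probability $1/T$, one of them meets this bound.

Score each copy by the sum of its rewards truncated at $T^{1/p}$. The total bias is at most $T^{1/p}$, and the total conditional variance is at most $T^{2/p}$. By Freedman's inequality, except with probability $1/T$, all scores stay within $w=O(T^{1/p}\log T)$ of the corresponding sums of means.

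After each pass, discard any copy that trails the leader by more than $R'+2w$. The successful copy is never discarded. Hence each copy incurs regret at most $2R'+4w+1$, and summing over copies finishes the proof. ∎

### D.3 Proof of Theorem 4

**The class.** Let $j$ be the least integer with $2^{5qj}\ge T\log^{q+3}T$. Put $\eta=2^{-j}$, $B=(4/\eta)^{1/v}$ and $k=\lceil\log^2T\rceil$. Let $M$ be the least power of two that is at least $(B/\eta)^2$. Then $M=\Theta(2^{4qj})=\tilde\Theta(T^{4/5})$.

Let $\chi_1,\dots,\chi_M$ be the rows of a Hadamard matrix, and write $\hat x(w)=\langle\chi_w,x\rangle/\sqrt M$. The class is indexed by those $x\in\{\pm1\}^M$ with $M^{-1}\sum_w\hat x(w)^4\le100$. For uniform $x$ this average has expectation at most $3$, so at least $97\%$ of sign vectors qualify. There are two kinds of arm.

- A *probe* $i\in[M]$ has mean $\eta x_i$.
- An *answer* is a set $S\subseteq[M]$ of size $k$ with signs $(\sigma_w)_{w\in S}$. It *wins* if $\sum_{w\in S}\sigma_w\hat x(w)\ge k/40$. Its mean is $1/2$ if it wins and $0$ otherwise.

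**A learner with one stored qubit.** Let $\bar X_i$ be the reward of probe $i$, set to zero when its absolute value exceeds $B$. Put $y_i=\mathbb E\bar X_i/\eta$, so that $\|y-x\|_\infty\le1/4$.

Given $w$, prepare a qubit $c$ in the state $|+\rangle$. One query to probe $i$ and a controlled rotation set a flag to $1$ with probability
$$\mathbb E\Big[\frac12+\frac{c\,\chi_w(i)\bar X_i}{10\eta\sqrt M}\Big].$$
The expression in brackets lies in $[0,1]$ because $B\le\eta\sqrt M$. Apply Lemma 6 to each probe in turn, with fresh ancillas and error $1/(400M)$. The qubit acquires relative phase $\hat y(w)/10$, up to norm error $1/400$.

Measuring the Pauli $Y$ operator gives a sign $\sigma_w$ whose mean is within $1/200$ of $\sin(\hat y(w)/10)$. For uniform $w$, Parseval's identity, Cauchy–Schwarz and the bound $u\sin(u/10)\ge u^2/10-u^4/6000$ give
$$\mathbb E[\sigma_w\hat x(w)]\ge\frac1{10}-\frac{100}{6000}-\frac1{40}-\frac1{200}>\frac1{20}.$$
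The variance is at most $1$. So $k$ independent trials yield distinct indices and a winning answer with probability at least $1-1600/k-k^2/M\ge1/2$.

Generate $\lceil\log_2T\rceil$ candidates in this way. Estimate each mean within $1/8$ using $O(\log T)$ queries, and commit to the best. This takes $\tilde O(M)$ rounds and fails with probability $O(1/T)$, which proves part 1.

**Staged learners.** Draw $x$ uniformly from $\{\pm1\}^M$. Use the digits $c_j(i)=x_i$ for probes and $c_1=1$ for winning answers, with all other digits zero. Simulate the staged learner on (3) using Lemma 2.

Until the learner chooses a winning answer, the run is identical to one in which every answer has all digits zero. It suffices to study that run. It uses $O(T\log^{q+1}T)$ expected plays, and each bit $x_i$ costs at least $2^{qj}$. So it reads $O(M/\log^2T)$ bits in expectation. We may stop it before it reads more than $m=M/\log^{3/2}T$ bits, which affects an event of probability $o(1)$.

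Let $Q$ be the set of bits read so far. For each $w$, the sum $\sum_{i\in Q}\chi_w(i)x_i$ is a martingale with at most $m$ unit increments. By the maximal Azuma inequality, all these sums stay below $\sqrt M/80$ in absolute value, except with probability $2Me^{-M/(12800m)}=o(1)$. On this event, the bits already read contribute less than $k/80$ to the sum defining any answer.

When an answer is chosen, the unread bits are independent uniform signs. Their coefficients in that sum have squared norm at most $\|\sum_{w\in S}\sigma_w\chi_w\|^2/M=k$. They contribute $k/80$ or more with probability at most $e^{-k/12800}$. A union bound over the at most $T$ chosen answers shows that the learner chooses a winning one with probability $o(1)$.

The same holds after conditioning on $x$ belonging to the class, and hence for some fixed $x$ in the class. Undoing the rounding adds probability at most $2T^{-2}$. For this $x$, a winning answer exists by part 1, and every non-winning arm has gap at least $1/2-\eta\ge1/4$. This proves part 2. ∎
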